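\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KR}[1]{\Vert #1\Vert_{\mathrm{KR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Zero-Sum Critics Recover Two Thirds of the\\
Euclidean Multi-Marginal 1-Wasserstein Cost}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The federated learning method \texttt{FedOT} measures the disagreement among $n$ client distributions by a multi-marginal transport cost. For the 1-Wasserstein cost, its critic consists of $n$ potentials that are 1-Lipschitz and sum to zero. Each of these constraints occurs in an exact dual formula, but imposing both changes the problem. We show that the critic computes a Wasserstein median over \emph{signed} measures, and that negative mass can lower the value as soon as $n\ge3$. For the $\ell_1$ and $\ell_\infty$ norms in sufficiently high dimension, the worst ratio of the cost to the critic's value is exactly $2-2/n$. Our main result is that for the Euclidean norm the ratio is at most $3/2$, in every dimension and for any number of clients, and that no constant below $\sqrt2$ is possible. The proof rests on a theorem about correcting the sum of Lipschitz functions. That theorem also improves the factor $2$ given by the triangle inequality in two other problems. Any $n$ densities have a $3/2$-approximate Wasserstein median between their pointwise minimum and maximum. Any signed measure of mass one can be replaced by a probability measure whose distance to \emph{every} probability measure is at most $3/2$ times as large.
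\end{abstract}

\section{Introduction}

Clients in a federated network usually hold differently distributed data. Farnia, Reisizadeh, Pedarsani and Jadbabaie \cite{fedot} proposed learning one transformation per client, with a penalty equal to a multi-marginal optimal transport cost between the transformed distributions. Their method, \texttt{FedOT}, evaluates the penalty by duality. Each client receives a potential, and the potentials together form a critic that is trained adversarially.

For the 1-Wasserstein cost, two exact dual formulas are available. In one, the potentials sum to zero and enter through their $c$-transforms \cite[Theorem 1]{fedot}. In the other, the potentials are 1-Lipschitz and no transform is needed, but their sum is only required to be \emph{nonpositive} \cite[Example 1]{fedot}. The 1-FedOT training problem \cite[Example 3]{fedot} combines the convenient features of both: its potentials are 1-Lipschitz and sum exactly to zero. For two clients this is Kantorovich--Rubinstein duality. We ask what happens with more clients. \emph{What does a zero-sum Lipschitz critic measure, and how much of the transport cost can it miss?}

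It can miss a positive fraction, however expressive it is. Inscribe an equilateral triangle in the unit circle, and give each of three clients the uniform distribution on a different pair of vertices. The transport cost is $\sqrt3\approx1.73$, while the best critic reports $1.5$. The reason is that the critic compares the clients with a common measure that may have negative mass. In this example it puts mass $\frac12$ at each vertex and $-\frac12$ at the center.

The triangle inequality bounds the loss by a factor $2-2/n$, and for some norms this is exact. Improving it in Euclidean space requires controlling signed measures with arbitrarily many negative atoms, at all scales, competing for the same positive mass. We do so on the dual side, by converting any feasible potentials into zero-sum potentials. Our contributions are the following.
\begin{itemize}\setlength\itemsep{0em}
\item We identify the critic's value with the cost of a signed Wasserstein median, and show that $2-2/n$ is the sharp ratio over general norms.
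\item We prove that 1-Lipschitz functions on Euclidean space with nonpositive sum lie below $3/2$-Lipschitz functions with zero sum.
\item We deduce the dimension-free factor $3/2$ for the critic, for medians under density constraints, and for rounding signed measures to probability measures.
\item We show that none of these Euclidean results holds with a constant below $\sqrt2$. We do not determine the best constant within $[\sqrt2,3/2]$.
\end{itemize}

\noindent\textbf{Related Work on Wasserstein Medians and Their Duals.}
The underlying duality theory is due to Carlier and Ekeland \cite{ce}. Carlier, Chenchene and Eichinger \cite{cce} study the 1-Wasserstein case and prove its Lipschitz dual formula. On the line they construct medians that inherit the density bounds of the inputs, and they show that this fails in higher dimension \cite[Example 5.3]{cce}. Theorem \ref{thm:main} is an approximate substitute in all dimensions. Neural barycenter solvers such as \cite{kolesov} also use zero-sum potentials, but they retain an inner transport problem, so the gap studied here does not arise. The signed barycenters of \cite{tvs,jz} are a different object: their weights may be negative, while the barycenter is a probability measure.

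\medskip
\noindent\textbf{Related Work on Approximation Factors.}
The mixture of the inputs is a 2-approximate median \cite[Proposition 4.3]{lindheim}. As far as we know, the triangle-inequality argument behind this fact gave the best previous bound in each of our three problems. Approximation algorithms that introduce new support points, such as \cite{wx}, do not address density constraints or signed competitors. The closest Euclidean result is due to Fekete and Meijer \cite{fm} (see also \cite{dtx}): some point of any finite set is a $\sqrt2$-approximate geometric median of that set. This covers Dirac inputs, for which the available mass imposes no further constraint. Projecting a noisy signed measure onto the probability measures, at the price of a factor $2$, is a step in private data synthesis \cite{hvz}. Our proof uses three classical devices: $c$-transforms, the quadratic majorant behind Weiszfeld's algorithm \cite{weiszfeld}, and Moreau's proximal map \cite{moreau}.

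\section{Zero-Sum Critics and Signed Medians}\label{sec:setup}

Fix a norm $\Vert\cdot\Vert$ on $\R^d$, and write $|\cdot|$ for the Euclidean norm. Let $\cP$ be the set of Borel probability measures with finite first moment. Let $\cS$ be the set of finite signed measures of total mass one whose total variation has finite first moment. For a signed measure $\sigma$ of mass zero, put
\[
\KR{\sigma}:=\sup\Bigl\{\int f\,d\sigma:\ \Lip(f)\le1\Bigr\}.
\]
If $\sigma$ is the difference of two positive measures with finite first moments, this is the optimal cost of transporting one to the other \cite{villani}. In particular, $W_1(P,Q)=\KR{P-Q}$ on $\cP$.

Let $P_1,\dots,P_n\in\cP$, with $n\ge2$. By \cite{ce}, their multi-marginal 1-Wasserstein cost equals the cost of their Wasserstein median:
\begin{equation}\label{eq:W}
W:=\min_{\pi\in\Pi(P_1,\dots,P_n)}\int\min_z\sum_{i=1}^n\Vert y_i-z\Vert\,d\pi(y_1,\dots,y_n)
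=\min_{Q\in\cP}\sum_{i=1}^n W_1(P_i,Q).
\end{equation}
It is also the maximum of $\sum_i\int f_i\,dP_i$ over 1-Lipschitz functions with $\sum_if_i\le0$ \cite[Proposition 5.4]{cce}.

The 1-FedOT critic uses 1-Lipschitz potentials $\phi_i=v_i^\top\varphi$, where $\varphi$ is a shared feature map and $\sum_iv_i=0$. Its value is therefore at most
\begin{equation}\label{eq:Z}
Z:=\sup\Bigl\{\sum_{i=1}^n\int\phi_i\,dP_i:\ \Lip(\phi_i)\le1,\ \sum_{i=1}^n\phi_i=0\Bigr\}.
\end{equation}
With unrestricted features its value equals $Z$: take $\varphi=(\phi_1,\dots,\phi_n)$ and $v_i=e_i-\mathbf 1/n$. We first find the primal problem that corresponds to $Z$.

\begin{prop}\label{prop:signed}
For every norm,
\[
Z=\inf_{Q\in\cS}\ \sum_{i=1}^n\KR{P_i-Q}.
\]
\end{prop}
\begin{proof} See Appendix \ref{app:signed}. \end{proof}

Since $P_i-Q=(P_i+Q^-)-Q^+$, the proposition says that $Z$ is the infimum of the transport costs obtained after adding one common positive measure to all the clients. A gap between $Z$ and $W$ thus means that shared mass can reduce the multi-marginal cost, which never happens for two marginals.

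We also consider a more constrained median. Let $p_i$ be the density of $P_i$ with respect to $\mu=\sum_jP_j$, and define
\begin{equation}\label{eq:V}
V:=\min\Bigl\{\sum_{i=1}^nW_1(P_i,q\mu):\ q\mu\in\cP,\ \min_ip_i\le q\le\max_ip_i\Bigr\}.
\end{equation}
Any other dominating measure gives the same feasible set. The next statement records the elementary bounds; its one-dimensional part uses the vertical median of \cite{cce}.

\begin{prop}\label{prop:general}
For every norm, $Z\le W\le V\le(2-2/n)Z$. If $n=2$ or $d=1$, then $Z=W=V$.
\end{prop}
\begin{proof} See Appendix \ref{app:general}. \end{proof}

\section{Correcting the Sum of Lipschitz Potentials}\label{sec:correct}

To compare $W$ with $Z$, we want to raise potentials with nonpositive sum until their sum is zero. Write $\bar f=\frac1n\sum_if_i$. The obvious choice $f_i-\bar f$ can have Lipschitz constant $2-2/n$, even on the line. Euclidean geometry permits a better choice.

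\begin{theorem}\label{thm:lip}
Let $f_1,\dots,f_n:\R^d\to\R$ be 1-Lipschitz for the Euclidean norm. There are $\frac32$-Lipschitz functions $g_1,\dots,g_n$ with $\sum_ig_i=0$ such that, for every $i$,
\[
g_i\ge f_i\ \text{ on }\{\bar f\le0\},\qquad g_i\le f_i\ \text{ on }\{\bar f\ge0\}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:lip}. \end{proof}

We describe the construction when $\bar f\le0$. First, raise the functions one at a time, as far as possible while keeping them 1-Lipschitz with nonpositive sum. Call the results $h_i$, and let $D=-\bar h$ be the remaining deficit. Then set
\begin{equation}\label{eq:construction}
\Phi(x):=\operatorname*{argmin}_y\Bigl\{\tfrac12|x-y|^2+\tfrac15D(y)^2\Bigr\},
\qquad g_i:=(h_i+D)\circ\Phi .
\end{equation}
The first step forces a lower bound on the second derivatives of $D^2$, which improves in directions where $D$ is steep. As a result, $\Phi$ contracts the directions in which adding $D$ would do the most harm. The precise statement is
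\begin{equation}\label{eq:key}
|\Phi(x)-\Phi(x')|+\bigl|D(\Phi(x))-D(\Phi(x'))\bigr|\le\tfrac32|x-x'|,
\end{equation}
and this one inequality bounds all $n$ Lipschitz constants.

\section{Approximation and Rounding Guarantees}

Throughout this section the norm is Euclidean.

\subsection{Approximation Guarantees}

\begin{theorem}\label{thm:main}
For all $n$, $d$ and $P_1,\dots,P_n\in\cP$,
\[
Z\le W\le V\le\tfrac32Z .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The zero-sum critic therefore recovers at least two thirds of the cost. In particular, for any nonnegative training loss $\mathcal L$ and any penalty weight $\lambda\ge0$,
\[
\mathcal L+\lambda Z\ \le\ \mathcal L+\lambda W\ \le\ \mathcal L+\tfrac32\lambda Z
\]
holds for all classifiers and client transformations. A global minimizer of the 1-FedOT objective with unrestricted critic features is thus a $3/2$-approximate minimizer of the intended objective.

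The theorem also gives $V\le\frac32W$. Hence there is a $3/2$-approximate Wasserstein median that keeps all the mass common to the clients and nowhere exceeds their largest density.

\begin{remark}
One additional feature removes the gap. If $\sum_if_i\le0$, then $f_i=(f_i-\bar f)-s$, where the functions $f_i-\bar f$ sum to zero and $s=-\bar f\ge0$. So 1-Lipschitz potentials of the form $v_i^\top\varphi-s$, with $\sum_iv_i=0$ and a shared output $s\ge0$, attain $W$ when $\varphi$ and $s$ are otherwise unrestricted.
\end{remark}

\subsection{Rounding Guarantees}

Suppose a server holds a signed estimate $Q\in\cS$ of an unknown distribution $P$ and must release a probability measure. Releasing the nearest one at most doubles the error, and this factor can be approached.

\begin{ex}
On the line, let $Q=\delta_{-1}-\delta_0+\delta_{1+\epsilon}$ with $\epsilon>0$. Comparing distribution functions shows that the unique nearest probability measure is $\delta_{1+\epsilon}$. For $P=\delta_{-1}$, projection increases the error from $1+\epsilon$ to $2+\epsilon$.
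\end{ex}

A different rounding, which also depends only on $Q$, has a better guarantee.

\begin{theorem}\label{thm:round}
For every $Q\in\cS$ there is $\widehat Q\in\cP$ with $\widehat Q\le Q^+$ such that
\[
W_1(P,\widehat Q)\le\tfrac32\KR{P-Q}\qquad\text{for all }P\in\cP .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:round}. \end{proof}

\section{Exact Examples}\label{sec:examples}

We now evaluate the gap in closed form. Let $x_1,\dots,x_n$ be distinct unit vectors, and put
\begin{equation}\label{eq:example}
P_i=\frac1{n-1}\sum_{j\ne i}\delta_{x_j},\qquad
Q_0=\frac1{n-1}\Bigl(\sum_{j=1}^n\delta_{x_j}-\delta_0\Bigr).
\end{equation}
Then $P_i-Q_0=(\delta_0-\delta_{x_i})/(n-1)$, so $Z\le\sum_i\KR{P_i-Q_0}=n/(n-1)$.

\begin{prop}\label{prop:examples}
Consider the distributions \eqref{eq:example}.
\begin{enumerate}
\item[(a)] Suppose the norm is Euclidean, $\sum_jx_j=0$, and $\kappa:=\frac1n\sum_j|x_i-x_j|$ does not depend on $i$. Then $Z=n/(n-1)$ and $W=\kappa Z$.
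\item[(b)] For any norm, if $\Vert x_i-x_j\Vert=2$ for all $i\ne j$, then $W=2$ and $Z=n/(n-1)$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{app:examples}. \end{proof}

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Norm & Points $x_i$ & $W/Z$ & Limit as $n\to\infty$\\
\midrule
$\ell_2$ & regular $n$-gon in $\R^2$ & $\frac2n\cot\frac{\pi}{2n}$ & $4/\pi$\\[2pt]
$\ell_2$ & regular simplex in $\R^{n-1}$ & $\sqrt{2-2/n}$ & $\sqrt2$\\[2pt]
$\ell_1$ & $n\le2d$ of the vectors $\pm e_j$ & $2-2/n$ & $2$\\[2pt]
$\ell_\infty$ & $n\le2^d$ points of $\{-1,1\}^d$ & $2-2/n$ & $2$\\
\bottomrule
\end{tabular}
\caption{Exact ratio of the transport cost to the value of the zero-sum critic.}
\label{tab}
\end{table}

Table \ref{tab} shows that a gap occurs in the Euclidean plane for every $n\ge3$, and that Proposition \ref{prop:general} is sharp. The simplex shows that no constant below $\sqrt2$ can replace $3/2$ in the bound on $W/Z$. The same follows for Theorems \ref{thm:lip} and \ref{thm:round}, since each implies that bound with the same constant. It also holds for $V/W$: the inputs $\delta_{x_1},\dots,\delta_{x_n}$ at the vertices of the simplex have $V=n\kappa$ and $W\le n$.

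In the Euclidean examples the clients are orthogonal images of one distribution, so they are related by affine shifts of the kind considered in \cite{fedot}. Convolution with $\mathcal N(0,\epsilon^2I)$ preserves this relation and changes $W$ and $Z$ by at most $n\epsilon\sqrt d$. The gap therefore persists for smooth positive densities.

\section{Conclusion}

A zero-sum Lipschitz critic computes a signed Wasserstein median. In Euclidean space, negative mass lowers the cost by a factor of at most $3/2$, even in comparison with medians confined between the input densities. For the $\ell_1$ and $\ell_\infty$ norms the factor can approach $2$.

Two questions remain open. The best Euclidean constant lies in $[\sqrt2,3/2]$, and we conjecture, without proof, that it is $\sqrt2$. Theorem \ref{thm:round} is an existence result, and we do not give an efficient algorithm for the rounding.

\appendix
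\section{Appendix}

We write $t_+=\max(t,0)$. A bar, or the symbol $\E$, denotes the average over $i\in\{1,\dots,n\}$.

We use the minimax theorem in the following form \cite{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Psi:X\times Y\to\R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_X\sup_Y\Psi=\sup_Y\min_X\Psi$.

\subsection{Proof of Proposition \ref{prop:signed}}\label{app:signed}

If the $\phi_i$ are feasible in \eqref{eq:Z} and $Q\in\cS$, then
\[
\sum_i\int\phi_i\,dP_i=\sum_i\int\phi_i\,d(P_i-Q)\le\sum_i\KR{P_i-Q}.
\]

For the converse, let $E$ be the vector space $\cS-\delta_0$ with the norm $\KR{\cdot}$. Finitely supported measures are dense in $E$, because they are $W_1$-dense in $\cP$. Hence a linear functional $\Lambda$ on $E$ of norm at most one is integration against the 1-Lipschitz function $x\mapsto\Lambda(\delta_x-\delta_0)$.

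Give $E^n$ the sum norm. The infimum in the proposition is the distance from $(P_i-\delta_0)_{i\le n}$ to the diagonal subspace. By the Hahn--Banach theorem, this distance is the value at $(P_i-\delta_0)_{i\le n}$ of a functional of norm at most one that vanishes on the diagonal. Such a functional is given by 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$ and $\sum_i\phi_i=0$. Its value is $\sum_i\int\phi_i\,dP_i\le Z$. \qed

\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}

By Proposition \ref{prop:signed}, the quantities $Z$, $W$ and $V$ minimize the same function over decreasing sets, so $Z\le W\le V$. The mixture $\bar P$ is feasible in \eqref{eq:V}. For every $Q\in\cS$,
\[
V\le\sum_i\KR{P_i-\bar P}\le\frac1n\sum_{i\ne j}\KR{P_i-P_j}\le\frac{2(n-1)}n\sum_i\KR{P_i-Q}.
\]
This proves the upper bound, and with it the case $n=2$.

For $d=1$ we may take the norm to be the absolute value. Then $\KR{P_i-Q}=\int|F_i-F_Q|\,dt$, where $F_i$ and $F_Q$ are the distribution functions. Let $F(t)$ be the $\lceil n/2\rceil$-th smallest of $F_1(t),\dots,F_n(t)$. It minimizes $s\mapsto\sum_i|F_i(t)-s|$ for every $t$, and $F$ is the distribution function of some $Q\in\cP$. Thus $\sum_iW_1(P_i,Q)=Z$.

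An order statistic is monotone and commutes with adding a constant. Therefore $\min_iP_i(I)\le Q(I)\le\max_iP_i(I)$ for every interval $I=(a,b]$. It follows that $(\min_ip_i)\mu\le Q\le(\max_ip_i)\mu$ on these intervals, and hence on all Borel sets. So $Q$ is feasible in \eqref{eq:V}, and $V=Z$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}\label{app:lip}

We need one inequality about unit vectors, which is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem}
Let $a_1,\dots,a_n$ be Euclidean unit vectors with mean $m$, and let $w_1,\dots,w_n\ge0$ satisfy
\begin{equation}\label{eq:hyp}
w_i^2+w_i\ip{a_i}{m}\le\tfrac12\bar w\qquad\text{for all }i.
\end{equation}
For a unit vector $\xi$, put $c=|\ip{m}{\xi}|$ and $K=\E\bigl[w_i(1-\ip{a_i}{\xi}^2)\bigr]$. Then
\[
K\le c^2-\tfrac53c+\tfrac56 .
\]
\end{lemma}

Steps 1--5 construct $\frac32$-Lipschitz functions $g_i^+$ with
\begin{equation}\label{eq:onesided}
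g_i^+\ge f_i,\qquad \E\, g_i^+=(\bar f)_+ .
\end{equation}
Step 6 deduces the theorem.

\paragraph{Step 1: maximal potentials.}
Let $B=n(\bar f)_+$ and start from $h_i=f_i$. For $i=1,\dots,n$ in turn, replace $h_i$ by
\[
x\mapsto\inf_y\Bigl\{B(y)-\sum_{j\ne i}h_j(y)+|x-y|\Bigr\},
\]
the largest 1-Lipschitz function below $B-\sum_{j\ne i}h_j$. Each replacement can only raise $h_i$, and it preserves $\sum_jh_j\le B$. Later replacements can only lower $B-\sum_{j\ne i}h_j$, and they keep $h_i$ below it. So at the end every $h_i$ is still the largest 1-Lipschitz function below $B-\sum_{j\ne i}h_j$.

Put $D=(\bar f)_+-\bar h\ge0$. We have shown that $h_i\ge f_i$ and
\begin{equation}\label{eq:maximal}
h_i(x)=\inf_y\bigl\{h_i(y)+nD(y)+|x-y|\bigr\}.
\end{equation}
Where $\bar f\ge0$, we have $h_i=f_i$ for all $i$ and $D=0$. Where $\bar f<0$, we have $D=-\bar h$. Thus $D=(-\bar h)_+$, and $D$ is 1-Lipschitz.

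\paragraph{Step 2: upper bounds on the potentials.}
Fix a point where $D>0$, and translate it to the origin. For each $i$, take a minimizing sequence $(y_k)$ in \eqref{eq:maximal} at $x=0$. After passing to a subsequence, one of two cases holds.

Suppose $y_k\to y$. Then
\[
h_i(0)=h_i(y)+nD(y)+|y|\ge h_i(0)+nD(y).
\]
So $D(y)=0$ and $h_i(y)=h_i(0)-|y|$. In particular $y\ne0$ and $\bar h(y)\ge0$. Write $y=r_ia_i$ with $r_i>0$ and $|a_i|=1$, and put $\ell_i(z)=|z-r_ia_i|-r_i$. The Lipschitz property gives $h_i\le h_i(0)+\ell_i$.

Suppose instead that $|y_k|\to\infty$ and $y_k/|y_k|\to a_i$. For every $z$,
\[
h_i(z)\le h_i(y_k)+|z-y_k|\le h_i(0)+|z-y_k|-|y_k|+o(1).
\]
Put $r_i=\infty$ and $\ell_i(z)=-\ip{a_i}{z}$. Letting $k\to\infty$ again gives $h_i\le h_i(0)+\ell_i$.

In both cases $\ell_i$ is smooth near $0$ and, with $1/\infty=0$,
\begin{equation}\label{eq:ell}
\ell_i(0)=0,\quad\nabla\ell_i(0)=-a_i,\quad
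\nabla^2\ell_i(0)=\frac{I-a_ia_i^\top}{r_i},\quad
\ell_i(z)\le-\ip{a_i}{z}+\frac{|z|^2}{2r_i}.
\end{equation}
The last inequality holds for all $z$. For finite $r_i$ it follows from $t\le(t^2+r_i^2)/(2r_i)$ with $t=|z-r_ia_i|$.

Let $m=\E a_i$ and $w_i=D(0)/r_i$. If $r_i<\infty$, then
\[
0\le\bar h(r_ia_i)\le-D(0)+\bar\ell(r_ia_i)
\le-D(0)-r_i\ip{a_i}{m}+\frac{r_i^2\,\bar w}{2D(0)}.
\]
Multiplying by $D(0)/r_i^2$ gives \eqref{eq:hyp}. If $r_i=\infty$, then $w_i=0$ and \eqref{eq:hyp} is immediate. Hence Lemma \ref{lem} applies.

\paragraph{Step 3: curvature of the deficit.}
The function $\widetilde D=D(0)-\bar\ell$ is smooth and positive near $0$. It satisfies $\widetilde D\le-\bar h\le D$, with equality at $0$. For a unit vector $\xi$, in the notation of Lemma \ref{lem}, formula \eqref{eq:ell} gives
\[
|\partial_\xi\widetilde D(0)|=c,\qquad \widetilde D(0)\,\partial_\xi^2\widetilde D(0)=-K .
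\]
By the lemma,
\[
1+\tfrac15\partial_\xi^2(\widetilde D^2)(0)=1+\tfrac25(c^2-K)\ge\tfrac23(1+c).
\]

Return to the original coordinates. We have shown that near every $x$ with $D(x)>0$ there is a smooth function $\widetilde D$ such that
\begin{equation}\label{eq:support}
0\le\widetilde D\le D,\qquad\widetilde D(x)=D(x),\qquad
1+\tfrac15\partial_\xi^2(\widetilde D^2)(x)\ge\tfrac23\bigl(1+|\partial_\xi\widetilde D(x)|\bigr)
\end{equation}
for all unit vectors $\xi$. If $D(x)=0$, the same holds with $\widetilde D=0$.

\paragraph{Step 4: integration along lines.}
Let $U(y)=\frac12|y|^2+\frac15D(y)^2$. Fix a point $y_0$ and a unit vector $\xi$, and put $u(t)=U(y_0+t\xi)$ and $\delta(t)=D(y_0+t\xi)$. By \eqref{eq:support}, $u$ is touched from below at every point by a locally defined smooth function with positive second derivative there.

This implies that $u$ is convex. Otherwise $u$ minus some affine function would have a local maximum. The touching function minus that affine function would have a local maximum at the same point, which is impossible.

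At almost every $t$, the convex function $u$ has a second-order expansion and the Lipschitz function $\delta$ is differentiable. At such a point, $\delta'$ equals the derivative of $\widetilde D$ along the line, and $u''$ is at least the second derivative of the touching function. So \eqref{eq:support} gives $u''\ge\frac23(1+|\delta'|)$ almost everywhere. The one-sided derivatives $u'_\pm$ are nondecreasing. Therefore, for $L>0$,
\begin{equation}\label{eq:integrated}
u'_-(L)-u'_+(0)\ge\int_0^Lu''\,dt\ge\tfrac23\bigl(L+|\delta(L)-\delta(0)|\bigr).
\end{equation}
In particular, $U$ is strictly convex.

\paragraph{Step 5: the proximal map.}
The point $\Phi(x)$ in \eqref{eq:construction} minimizes $U(y)-\ip{x}{y}$. It exists by coercivity and is unique by strict convexity.

Suppose $y_0=\Phi(x)$ and $y_1=\Phi(x')$ are distinct, and write $y_1=y_0+L\xi$ with $L>0$ and $|\xi|=1$. Minimality gives $u'_+(0)\ge\ip{x}{\xi}$ and $u'_-(L)\le\ip{x'}{\xi}$. By \eqref{eq:integrated},
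\[
|x'-x|\ge\ip{x'-x}{\xi}\ge\tfrac23\bigl(|y_1-y_0|+|D(y_1)-D(y_0)|\bigr).
\]
This is \eqref{eq:key}, which is trivial when $y_0=y_1$. Since $h_i$ is 1-Lipschitz, $g_i^+:=(h_i+D)\circ\Phi$ is $\frac32$-Lipschitz.

To check \eqref{eq:onesided}, let $y=\Phi(x)$ and $\rho=|x-y|$. If $\rho>0$, compare $y$ with the point at a small distance $\epsilon$ from it in the direction of $x$. Since $D$ is 1-Lipschitz,
\[
\tfrac12\rho^2+\tfrac15D(y)^2\le\tfrac12(\rho-\epsilon)^2+\tfrac15(D(y)+\epsilon)^2 .
\]
Letting $\epsilon\downarrow0$ gives $\rho\le\frac25D(y)$, which also holds when $\rho=0$. Hence
\[
g_i^+(x)\ge h_i(x)-\rho+D(y)\ge h_i(x)\ge f_i(x).
\]

By the definition of $D$, we have $\E\,g_i^+(x)=\bar f(y)_+$. If $D(x)=0$, then $y=x$. If $D(x)>0$, then $D(y)>0$ as well, since $D(y)=0$ would force $\rho=0$. In that case $\bar f$ is negative at both $x$ and $y$. In either case $\bar f(y)_+=\bar f(x)_+$, which proves \eqref{eq:onesided}.

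\paragraph{Step 6: both signs.}
Apply \eqref{eq:onesided} to the functions $-f_i$ and change signs. This gives $\frac32$-Lipschitz functions $g_i^-\le f_i$ with average $\min(\bar f,0)$. On $\{\bar f=0\}$ we have $g_i^+=f_i=g_i^-$. Define $g_i=g_i^+$ on $\{\bar f\le0\}$ and $g_i=g_i^-$ on $\{\bar f\ge0\}$. These functions sum to zero and satisfy the required inequalities. A segment from one of the two sets to the other meets $\{\bar f=0\}$, and splitting it at such a point shows that $g_i$ is $\frac32$-Lipschitz. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Only $V\le\frac32Z$ remains to be shown. We may assume that the $P_i$ are not all equal. Put $p_-=\min_ip_i$ and $p_+=\max_ip_i$, so that $\int p_-\,d\mu<1<\int p_+\,d\mu$.

The feasible densities in \eqref{eq:V} form a convex, weak-$*$ compact subset of $L^\infty(\mu)$. Lipschitz functions belong to $L^1(\mu)$, so the minimax theorem gives
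\begin{equation}\label{eq:minimax}
V=\sup_{\Lip(f_i)\le1}\ \min_q\int\Bigl(\sum_ip_if_i-qF\Bigr)d\mu,\qquad F:=\sum_if_i .
\end{equation}

Fix the $f_i$. There are $t\in\R$ and a feasible $q$ with $q=p_+$ on $\{F>t\}$ and $q=p_-$ on $\{F<t\}$. To see this, take for $t$ the appropriate quantile of $F$ under $(p_+-p_-)\mu$, and interpolate between $p_-$ and $p_+$ on $\{F=t\}$ to obtain mass one. Subtracting $t/n$ from every $f_i$ does not change the integral in \eqref{eq:minimax}, so we may assume $t=0$.

Let $g_i$ be given by Theorem \ref{thm:lip}. The numbers $f_i-g_i$ sum to $F$. They are all nonnegative where $F\ge0$ and all nonpositive where $F\le0$. By the choice of $q$,
\[
\sum_ip_i(f_i-g_i)\le qF\quad\text{pointwise}.
\]
The integral in \eqref{eq:minimax} is thus at most $\sum_i\int g_i\,dP_i$. This is at most $\frac32Z$, because the functions $\frac23g_i$ are feasible in \eqref{eq:Z}. \qed

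\subsection{Proof of Theorem \ref{thm:round}}\label{app:round}

Let $\cK=\{R\in\cP:R\le Q^+\}$. This set is nonempty because $Q^+$ has mass at least one. Viewed as a set of densities in $L^\infty(Q^+)$, it is convex and weak-$*$ compact. For $P\in\cP$, the function
\[
G_P(R):=W_1(P,R)-\tfrac32\KR{P-Q}
\]
is bounded, convex and lower semicontinuous on $\cK$.

Take $P_1,\dots,P_n\in\cK$, with repetitions allowed. A minimizer $R$ in \eqref{eq:V} belongs to $\cK$. By Theorem \ref{thm:main} and Proposition \ref{prop:signed}, it satisfies $\sum_iG_{P_i}(R)\le0$. Using repetitions, we obtain
\[
\min_{R\in\cK}\sum_i\lambda_iG_{P_i}(R)\le0
\]
for every rational probability vector $\lambda$. Since the $G_{P_i}$ are bounded, this extends to every probability vector. The minimax theorem now gives one $R\in\cK$ with $G_{P_i}(R)\le0$ for all $i$.

The closed sets $\{G_P\le0\}$, $P\in\cK$, therefore have the finite intersection property. Let $\widehat Q$ be a point of their intersection. It satisfies the claim for every $P\in\cK$.

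For general $P\in\cP$, take an optimal transport plan from $Q^+$ to $P+Q^-$. Its cost is $\KR{P-Q}$. Split it into two positive plans whose second marginals are $P$ and $Q^-$. Their first marginals are $P'$ and $Q^+-P'$ for some $P'\in\cK$. Hence
\[
W_1(P,P')+\KR{P'-Q}\le\KR{P-Q},
\]
and
\[
W_1(P,\widehat Q)\le W_1(P,P')+\tfrac32\KR{P'-Q}\le\tfrac32\KR{P-Q}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:examples}}\label{app:examples}

We already know that $Z\le n/(n-1)$.

(a) The potentials $\phi_i(x)=-\ip{x_i}{x}$ are 1-Lipschitz and sum to zero. The mean of $P_i$ is $-x_i/(n-1)$, so they attain $n/(n-1)$.

Since $P_i-\bar P=(\bar P-\delta_{x_i})/(n-1)$, the choice $Q=\bar P$ gives $W\le n\kappa/(n-1)$. For the reverse inequality, let $\Pi$ be the Euclidean projection onto the convex hull of the $x_j$, and put $f_i(x)=|\Pi x-x_i|-\kappa$. These functions are 1-Lipschitz. The convex function $y\mapsto\sum_i|y-x_i|$ equals $n\kappa$ at every $x_j$, so $\sum_if_i\le0$. For every $Q\in\cP$,
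\[
\sum_iW_1(P_i,Q)\ge\sum_i\int f_i\,d(P_i-Q)\ge\sum_i\int f_i\,dP_i
=n\Bigl(\frac{n\kappa}{n-1}-\kappa\Bigr)=\frac{n\kappa}{n-1}.
\]

(b) No point lies in the support of every $P_i$. Every tuple charged by a plan in \eqref{eq:W} therefore contains two points at distance $2$, and $W\ge2$. Proposition \ref{prop:general} gives $2\le W\le(2-2/n)Z\le2$, so equality holds throughout. \qed

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

Write $H(c)=c^2-\frac53c+\frac56=(c-\frac56)^2+\frac5{36}$. Since $H>0$, we may assume $\bar w>0$. Replacing $\xi$ by $-\xi$ if necessary, we may assume $c=\ip{m}{\xi}$. Put
\[
M=|m|,\qquad\alpha_i=\ip{a_i}{m},\qquad c_i=\ip{a_i}{\xi},\qquad S=1-\E c_i^2 .
\]
Then $\E\alpha_i=M^2$, $|\alpha_i|\le M$ and $0\le S\le1-c^2$.

\paragraph{Reduction to equality.}
For $t>0$, let $w_i(t)=\frac12\bigl(\sqrt{t+\alpha_i^2}-\alpha_i\bigr)$ be the positive root of $w^2+\alpha_iw=t/4$. By \eqref{eq:hyp}, $w_i\le w_i(2\bar w)$. So $2\E w_i(t)\ge t$ at $t=2\bar w$, while $2\E w_i(t)<t$ for large $t$. Choose $T\ge2\bar w$ with $2\E w_i(T)=T$. Replacing $w_i$ by $w_i(T)$ can only increase $K$. We may therefore assume
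\[
\bar w=\frac T2,\qquad w_i(w_i+\alpha_i)=\frac T4,\qquad2w_i+\alpha_i=\sqrt{T+\alpha_i^2}.
\]

Averaging the last identity and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
(T+M^2)^2\le T+\E\alpha_i^2 .
\end{equation}
Since $\E\alpha_i^2\le M^2$, we get $T+M^2\le1$. Consequently $w_i+\alpha_i\le2w_i+\alpha_i\le1$, and so $w_i\ge T/4$. It follows that
\begin{equation}\label{eq:KTS}
K=\frac T2-\E[w_ic_i^2]\le\frac T4(1+S).
\end{equation}

If $2T\le S$, then $K\le S(1+S)/8\le(1-c^2)/4$. This suffices, because
\[
H(c)-\tfrac14(1-c^2)=\tfrac54\bigl(c-\tfrac23\bigr)^2+\tfrac1{36}>0 .
\]
If $T=1$, then $c=0$ and $K\le\frac12<H(0)$. From now on assume $S<2T$ and $T<1$.

\paragraph{A bound on $S$.}
Write $a_i=c_i\xi+b_i$ with $b_i\perp\xi$, and let $\nu=|\bar b|$. Then $M^2=c^2+\nu^2$ and $\alpha_i=cc_i+\ip{b_i}{\bar b}$. Moreover,
\[
\Var(c_i)=1-S-c^2,\qquad\Var\bigl(\ip{b_i}{\bar b}\bigr)\le\nu^2\,\E|b_i|^2=\nu^2S .
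\]
We use in turn \eqref{eq:jensen}, the triangle inequality for standard deviations, and the Cauchy--Schwarz inequality with weights $2T-S$ and $S$:
\[
T(T+2M^2-1)\le\Var(\alpha_i)
\le\Bigl(c\sqrt{1-S-c^2}+\nu\sqrt S\Bigr)^2
\le2T\Bigl(\frac{c^2(1-S-c^2)}{2T-S}+\nu^2\Bigr).
\]
The terms in $\nu^2$ cancel, leaving $(T+2c^2-1)(2T-S)\le2c^2(1-S-c^2)$. Equivalently,
\[
S(1-T)\le2(T+c^2)(1-T-c^2).
\]
With $s=1-T>0$, this reads
\[
1+S\le3+4c^2-2s-\frac{2c^2(1+c^2)}s .
\]
By the arithmetic--geometric mean inequality and $\sqrt{1+c^2}\ge(2+c)/\sqrt5$,
\[
\frac92s+\frac{2c^2(1+c^2)}s\ge6c\sqrt{1+c^2}\ge2.68\,c(2+c).
\]
Hence $1+S\le p-\frac52T$, where $p=5.5-5.36c+1.32c^2$. By \eqref{eq:KTS},
\[
K\le\frac T4\Bigl(p-\frac52T\Bigr)\le\frac{p^2}{40}.
\]

\paragraph{The remaining inequality in one variable.}
Put $e=c-\frac12$, so that $|e|\le\frac12$ and $p=3.15-4.04e+1.32e^2$. Expanding, with all decimals exact,
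\begin{align*}
p^2&=9.9225-25.452e+24.6376e^2-10.6656e^3+1.7424e^4\\
&\le9.9225-25.452e+31e^2 .
\end{align*}
Since $40H(c)=10-\frac{80}3e+40e^2$, we obtain
\[
40H(c)-p^2\ge0.0775-1.22|e|+9e^2>0,
\]
where the last step uses $1.22^2=1.4884<2.79=4\cdot9\cdot0.0775$. Therefore $K\le H(c)$. \qed

\end{document}
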